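# *How many flows certify a minimum $T$-cut?*

Claude

*Autonomous unpublished manuscript*

**Abstract**

An optimal $T$-pairing proves that a $T$-cut is minimum by means of $|T|/2$ flows. We ask whether fewer flows can do, when each may have many sources and sinks whose supplies are integer multiples of a common value. We construct planar grafts in which any $r<|T|/2$ such flows fall short of the minimum $T$-cut by a fraction $\Omega(1/\log(r+1))$. Conversely, for every fixed $\gamma>0$, every graft has at most $|T|^\gamma$ such flows that fall short by a fraction $O(\log\log|T|/\log|T|)$.

**Key words**: $T$-cut, $T$-pairing, good characterization, flow, Gomory-Hu tree.

## 1 Introduction

Let $G$ be a graph on the node set $V$ with nonnegative edge capacities, and write $d_G(S)$ for the capacity of the cut $\delta_G(S)$. A *graft* $(G,T)$ consists of $G$ and a nonempty set $T\subseteq V$ of even size. A set $S$ is *$T$-odd*, and $\delta_G(S)$ is a *$T$-cut*, when $|S\cap T|$ is odd. The least capacity of a $T$-cut is $\lambda_{G,T}$. For a pair $p$ of nodes, $\lambda_G(p)$ is the least capacity of a cut separating $p$. Logarithms are in base 2.

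Padberg and Rao [12] showed how to compute $\lambda_{G,T}$. Rizzi [13] characterized it through *$T$-pairings*, the partitions of $T$ into pairs. The *value* of a $T$-pairing is the least $\lambda_G(p)$ over its pairs.

**Theorem 1.1 (Rizzi [13])** *The largest value of a $T$-pairing is $\lambda_{G,T}$.*

Checking a pairing takes $|T|/2$ flows. This can be wasteful: on a circuit with unit capacities, a single flow does the job if the nodes of $T$ are made sources and sinks alternately. We therefore let one flow serve many nodes.

For a nonzero integer vector $b\in\mathbb Z^V$ with $b(V)=0$, put
$$\lambda_G(b)=\min\{d_G(S)/|b(S)| : b(S)\ne0\}.$$
By the max-flow min-cut theorem, $\lambda_G(b)\ge\mu$ holds exactly when some feasible flow has net outflow $\mu b(v)$ at each node $v$. One flow computation tests this. A *$T$-certificate of size $r$* is a list $b_1,\dots,b_r$ of such vectors in which every $T$-odd set $S$ has $b_i(S)\ne 0$ for some $i$. Its *value* $\min_i\lambda_G(b_i)$ is at most $\lambda_{G,T}$. A $T$-pairing is a $T$-certificate of size $|T|/2$.

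Let $\varepsilon(n,r)$ be the least $\varepsilon$ such that every graft with $|T|=n$ has a $T$-certificate of size at most $r$ and value at least $(1-\varepsilon)\lambda_{G,T}$. Theorem 1.1 gives $\varepsilon(n,n/2)=0$. Our result is the following.

**Theorem 1.2** *There is a constant $C$ such that, for $n$ even and $2\le r<n/2$,*
$$\frac1{4\lceil\log(r+1)\rceil+10}\ \le\ \varepsilon(n,r)\ \le\ C\left(\frac{\log n}{\log r}\right)^{4}\frac{\log\log n}{\log n}.$$

By the lower bound, saving even one of Rizzi's flows can cost a fraction $\Omega(1/\log n)$ of the value, and an error $\varepsilon$ can require $2^{\Omega(1/\varepsilon)}$ flows. By the upper bound, our example is worst possible up to a factor $O(\log\log n)$ throughout the range $n^\gamma\le r<n/2$, for each fixed $\gamma>0$. Moreover, $n^{o(1)}$ flows achieve any fixed positive error.

We know of no earlier study of this trade-off. The obvious example, the complete graph with $T=V$, gives an error of only about $1/(2r)$. Certificates of size one are akin to orientations with out-degrees prescribed modulo an integer, for which see Lovász, Thomassen, Wu and Zhang [11] and Jafari [7]. Also related are the thin matchings of Anari, Charikar and Ramakrishnan [2] and of Haqi and Oveis Gharan [6]. There one bounds the number of pairs across each cut by a multiple of its capacity. Here the multiple must tend to 1, and we reach this by letting oppositely oriented pairs cancel. Lee [8] studies flow certificates for minimum cuts under another measure, the number of cut queries.

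Our lower bound concerns $T$-certificates as defined above. It does not cover flows with arbitrary real supplies. Nor does it bound running time: Gomory-Hu trees, and hence minimum $T$-cuts, can be found in almost linear time by working in auxiliary graphs [1].

Section 2 collects some tools. Section 3, which can be read on its own, gives the example. The upper bound is derived in Section 4 from a lemma whose proof occupies Sections 5 and 6.

## 2 Splitting and Routing

We regard a graph as a capacity function on the pairs of its nodes. Thus $H\subseteq G$ means that $H$ is obtained by deleting nodes and lowering capacities. For a set $M$ of pairs, $G+\alpha M$ is obtained by raising the capacity of each pair of $M$ by $\alpha$. The *degree* of $v$ is $d_G(v)=d_G(\{v\})$.

Every graph has a *Gomory-Hu tree* [5]. This is a tree on its nodes such that, for any $u,v$, the cheapest of the cuts defined by the edges of the $u$–$v$ path is a minimum $\{u,v\}$-cut. Contracting the tree edges whose cuts have capacity at least $\alpha$ gives the *$\alpha$-classes*: distinct nodes $u,v$ are in the same class exactly when $\lambda_G(\{u,v\})\ge\alpha$.

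**Observation 2.1** *Contract a Gomory-Hu tree to $k$ sets $X_1,\dots,X_k$, so that the cuts of the remaining edges have capacity at most $\alpha$. Then $\sum_i d_G(X_i)\le2\alpha k$.*

*Proof:* The cut $\delta_G(X_i)$ lies in the union of the cuts of the tree edges at $X_i$. □

**Lemma 2.2** *Let $M$ be a set of disjoint pairs with union $U$, such that $\lambda_G(p)\ge1$ for $p\in M$. Then there is a graph $K$ on $U$, with degrees at most 1, such that $\lambda_K(p)\ge1$ for $p\in M$ and $d_K(S\cap U)\le d_G(S)$ for all $S\subseteq V$.*

*Proof:* By approximation from above and compactness we may assume the capacities rational. Join each $u\in U$ to a new node $u'$ by an edge of capacity 1, and scale so as to obtain an Eulerian multigraph. By a theorem of Lovász [10], the edges at a node of an Eulerian multigraph can be split off in pairs without changing the local edge-connectivities among the other nodes. Splitting increases no cut. Split off all the old nodes, scale back, and rename each $u'$ as $u$. □

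The next lemma combines shortest augmenting paths [4] with the region growing of Leighton and Rao [9].

**Lemma 2.3** *Let $G$ have $m\ge2$ nodes, all of degree at most 2. Let $\mathcal C$ be a set of pairs and let $0<\alpha,\varphi\le1$. Then one of the following holds:*

*i) $\mathcal C$ contains at least $\varphi^2m$ disjoint pairs, of which each cut $\delta_G(S)$ separates at most $d_G(S)/\alpha$.*

*ii) Lowering capacities by at most $12\varphi m\log m$ in total gives a graph $H$ with $\lambda_H(p)<\alpha$ for all $p\in\mathcal C$.*

*Proof:* Start with $H=G$. While some $\{u,v\}\in\mathcal C$ has connectivity at least $\alpha$ in $H$, build a flow of value $\alpha$ from $u$ to $v$ along shortest augmenting paths. This takes finitely many augmentations [4].

Before each augmentation, let $U$ be the component of $H$ containing $u$, and let $L_0,\dots,L_\ell\ni v$ be the breadth-first layers of the residual network. Put $S_i=L_0\cup\dots\cup L_i$. Call an index $0<i<\ell$ *narrow* if
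$$|L_i|\le\varphi\min\{|S_{i-1}|,|U\setminus S_i|\}.$$

Suppose $i$ is narrow. The edges from $S_{i-1}$ to $U\setminus S_i$ are saturated outwards, the edges at $L_i$ have capacity at most $2|L_i|$, and the net flow out of $S_i$ is at most 1. Hence $d_H(S_i)\le1+4|L_i|\le5\varphi\min\{|S_i|,|U\setminus S_i|\}$. Delete this cut and abandon the flow. A node is on the smaller side at most $\log m$ times, so such deletions total at most $5\varphi m\log m$.

If no index is narrow, then each $i$ has $|S_i|>(1+\varphi)|S_{i-1}|$ or $|U\setminus S_{i-1}|>(1+\varphi)|U\setminus S_i|$. Hence $\ell\le1+2\log m/\varphi$, and we augment. When the value $\alpha$ is reached, record the pair, subtract the absolute flow values from the capacities, and delete all edges at $u$ and $v$. This removes capacity at most $5+2\log m/\varphi\le7\log m/\varphi$.

The recorded flows fit in $G$ simultaneously. If at least $\varphi^2m$ pairs are recorded we have *i)*, and otherwise we have *ii)*. □

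## 3 $T$-certificates: a graft that needs all $|T|/2$ flows

Fix $k\ge1$. The graph $G_k$ has two nodes $u_x,v_x$ for each binary string $x$ of length $k$. For a string $y$ of length $|y|\le k$, let $V_y$ consist of the nodes whose index begins with $y$. Its *ports* are $s_y=u_{y0\cdots0}$ and $t_y=v_{y1\cdots1}$. The edges are:

- for each $x$ of length $k$, an edge $u_xv_x$ of capacity $k+4$;
- for each $y$ with $|y|<k$, a *middle edge* $t_{y0}s_{y1}$ of capacity $|y|+2$, and edges $s_{y0}s_{y1}$ and $t_{y0}t_{y1}$ of capacity 1;
- a *return edge* $t_\emptyset s_\emptyset$ of capacity 1.

Let $E_y$ be the set of edges inside $V_y$, other than the return edge. Edges outside $E_y$ meet $V_y$ only at its ports. The graph $(V_y,E_y)$ is a Wheatstone bridge with two opposite arms replaced by $(V_{y0},E_{y0})$ and $(V_{y1},E_{y1})$. In particular, $G_k$ is planar.

**Theorem 3.1** *Let $T=V(G_k)$, so that $|T|/2=2^k$. Then $\lambda_{G_k,T}=2k+5$, and every $T$-certificate of size less than $|T|/2$ has value at most $2k+5-\frac12$.*

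*Proof:* The node $s_\emptyset$ has degree $2k+5$. By Lemma 3.2 below, the pairs $\{u_x,v_x\}$ form a $T$-pairing of value $2k+5$. This gives the first claim. For the second, each of the $2^k$ sets $\{u_x\}$ is $T$-odd. By Lemma 3.3, a vector $b$ with $\lambda_{G_k}(b)>2k+5-\frac12$ is nonzero on at most one of them. □

**Lemma 3.2** *$\lambda_{G_k}(\{u_x,v_x\})\ge2k+5$ for every $x$.*

*Proof:* The middle edges and the edges $u_xv_x$ form a path. Along it, $|y|+1$ units can be sent from $s_y$ to $t_y$ inside $E_y$.

We claim that $|y|+1$ units can be sent from $t_y$ to $s_y$ outside $E_y$. For $y=\emptyset$ use the return edge. Assume the claim for $y$ and consider $y0$. Send $|y|+2$ units from $t_{y0}$ to $s_{y1}$ on the middle edge. One unit goes directly to $s_{y0}$. The others cross $E_{y1}$ to $t_{y1}=t_y$, and then travel outside $E_y$ to $s_y=s_{y0}$. The case of $y1$ is symmetric.

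For $y=x$ we get $k+1$ units, and the edge $u_xv_x$ carries $k+4$ more. □

**Lemma 3.3** *If $\lambda_{G_k}(b)>2k+5-\frac12$, then $b(u_x)\ne0$ for at most one $x$.*

*Proof:* Let $\mu=\lambda_{G_k}(b)$. For $x=y10\cdots0$, the edges at $u_x$ other than $u_xv_x$ are a middle edge of capacity $|y|+2$ and $k-|y|$ unit edges. For $x=0\cdots0$ they are $k+1$ unit edges. The count at $v_x$ is symmetric. Hence $d_{G_k}(\{u_x,v_x\})\le2k+4<\mu$. Since $b$ is integral, $b(u_x)+b(v_x)=0$ for all $x$.

Take a feasible flow $f$ with net outflows $\mu b$, and write $f(u,v)=-f(v,u)$ for the flow from $u$ to $v$. Let $I_y$ be the net flow entering $s_y$ on edges outside $E_y$. As $b(V_y)=0$, this is also the net flow leaving $t_y$ on such edges. Therefore
$$I_{y0}=I_y+f(s_{y1},s_{y0}),\qquad I_{y1}=I_y+f(t_{y1},t_{y0}),$$
$$f(t_{y0},s_{y1})=I_{y0}+f(t_{y1},t_{y0})=I_{y0}+I_{y1}-I_y. \tag{1}$$
Thus $I_{y0}$ and $I_{y1}$ are within 1 of $I_y$. Since $|I_\emptyset|\le1$, we have $|I_y|\le|y|+1$.

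The edge $u_xv_x$ carries $I_x+\mu b(u_x)$. So if $b(u_x)\ne0$, then $|I_x|\ge\mu-(k+4)>k+\frac12$. It follows that $|I_y|>|y|+\frac12$ for every prefix $y$ of $x$.

Suppose this happens for two strings $x$, and let $y$ be their longest common prefix. Both $|I_{y0}|$ and $|I_{y1}|$ exceed $|y|+\frac32$. As $I_{y0}$ and $I_{y1}$ differ by at most 2, they have the same sign. By (1), the middle edge carries more than $2|y|+3-(|y|+1)$, which is its capacity. □

The lower bound of Theorem 1.2 follows, for every $1\le r<n/2$. Take $k=\lceil\log(r+1)\rceil$. Put in $T$ just $r+1$ of the pairs $\{u_x,v_x\}$, including the one that contains $s_\emptyset$. Complete $T$ to $n$ nodes with the ends of new isolated edges of capacity $2k+5$. The same proof shows that size at most $r$ forces a relative error of at least $1/(4k+10)$.

## 4 Short certificates of nearly optimal value

Give every pair an arbitrary order. For $p=(u,v)$, let $b_p$ be $1$ at $u$, $-1$ at $v$ and $0$ elsewhere. For a set $L$ of pairs, let $b_L=\sum_{p\in L}b_p$. If $P_1,\dots,P_r$ partition a $T$-pairing, then $\sum_ib_{P_i}(S)$ is odd for every $T$-odd $S$. Hence $b_{P_1},\dots,b_{P_r}$ is a $T$-certificate, and the next theorem gives the upper bound of Theorem 1.2.

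**Theorem 4.1** *There is a constant $C$ with the following property. Let $0<\gamma\le1$ and let $(G,T)$ be a graft with $|T|=n\ge4$. Then some $T$-pairing can be partitioned into at most $n^\gamma$ sets $P$, each satisfying*
$$\lambda_G(b_P)\ge\Big(1-\frac{C\log\log n}{\gamma^4\log n}\Big)\lambda_{G,T}.$$

From now on we fix
$$t=\lceil29/\gamma\rceil,\qquad z=\lceil\log n\rceil^2,\qquad q=\Big\lceil\frac{\log n}{t^3\log z}\Big\rceil,\qquad\theta=\frac1z,\qquad\eta=\frac1q .$$
We may assume $\log n\ge t^4\log z$, for otherwise the stated bound is negative when $C$ is large. Then
$$n\le z^{t^3q}\le n^2,\qquad z\ge120,\qquad 12\theta\le\eta .$$

A set $P$ of disjoint pairs is *$\beta$-compatible* in a graph $G$ if
$$b_L(S)\le d_G(S)+\beta|L|\qquad\text{for all }L\subseteq P\text{ and }S\subseteq V(G).$$
The theorem rests on two lemmas.

**Lemma 4.2** *Let $U$ be a nonempty set of at most $n$ nodes that has a $U$-pairing of value at least 1 in $G$. Then $U$ contains at least $|U|/z^6$ disjoint pairs $p$ with $\lambda_G(p)\ge1-\theta$, of which each cut $\delta_G(S)$ separates at most $4d_G(S)$.*

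**Lemma 4.3** *Let $M$ be a set of at most $n/2$ disjoint pairs in a graph $K$, with $\lambda_K(p)\ge1$ for $p\in M$. Then some $P\subseteq M$ with $|P|\ge|M|/n^{28/t}$ is $12t\eta$-compatible in $K+2\theta M$.*

*Proof of Theorem 4.1:* Let $U$ be as in Lemma 4.2, and let $M$ be the set of pairs it provides. Apply Lemma 4.3 to $M$, with $K$ obtained by dividing the capacities of $G$ by $1-\theta$. Given $S$, let $L$ consist of the pairs of $P$ that $S$ separates. Then
$$b_P(S)=b_L(S)\le\Big(\frac1{1-\theta}+8\theta+48t\eta\Big)d_G(S)\le(1+49t\eta)\,d_G(S).$$
The same holds for $V\setminus S$, so $\lambda_G(b_P)\ge1-49t\eta$. Moreover $|P|\ge|U|/R$, where $R=z^6n^{28/t}$. We call this an *extraction* from $U$.

We may assume $\lambda_{G,T}=1$. Take an optimal $T$-pairing by Theorem 1.1. Extract repeatedly from the union of those of its pairs that no earlier extraction has touched. This union shrinks each time to at most $1-1/R$ of its size, so it is empty after at most $R\log n$ extractions.

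The set $T'$ of nodes of $T$ in no extracted pair has size at most $|T|/2$. A cut of capacity less than $1-\theta$ is not a $T$-cut and separates no extracted pair, so it is not a $T'$-cut. We can therefore rescale by $1/(1-\theta)$ and repeat with $T'$.

After at most $\log n$ such phases all of $T$ is paired. We have used at most $R\log^2n\le z^7n^{28/t}\le n^{29/t}\le n^\gamma$ sets $P$, and each has
$$\lambda_G(b_P)\ge1-\theta\log n-49t\eta\ge1-\frac{50\,t^4\log z}{\log n}.\qquad\square$$

*Proof of Lemma 4.2:* Take $K$ on $U$ by Lemma 2.2. Every set of odd size has $d_K\ge1$. We first show:

$(*)$ if a nonempty set $W$ has at most one node in each $(1-\theta)$-class of $K$, then $d_K(W)\ge\max\{1,\theta|W|\}$.

Such a $W$ separates each of its nodes from its partner, so $d_K(W)\ge1$. Contract a Gomory-Hu tree of $K$ to the $(1-\theta)$-classes, and then further, until each set $X$ has exactly one node of $W$. The remaining cuts have capacity less than 1, so their sides, and hence all the sets $X$, have even size. Thus $X\cap W$ and $X\setminus W$ are odd. If $c_X$ is the capacity between them, then $2\le d_K(X)+2c_X$. Summing and using Observation 2.1, we get $2|W|\le2(1-\theta)|W|+2d_K(W)$. This proves $(*)$.

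Apply Lemma 2.3 to $K$, with $\alpha=\frac14$, $\varphi=z^{-3}$ and $\mathcal C=\{p:\lambda_K(p)\ge1-\theta\}$. Outcome *i)* is what we want. In outcome *ii)* the sum of the degrees drops by some $D\le24|U|/z^2$, and $(*)$ applies to each of the $\frac14$-classes $W_1,\dots,W_k$ of $H$. By Observation 2.1,
$$\max\{k,\theta|U|\}\le\sum_id_K(W_i)\le k/2+D .$$
Hence $k\le2D$ and $|U|/z\le2D\le48|U|/z^2$, a contradiction. □

## 5 Tubes

We prepare the proof of Lemma 4.3. If few pairs can be routed independently, many pairs lie in series along a chain of small cuts, where they can share one current. Throughout this section, $G$ is a graph whose nodes are partitioned into pairs $p$ with $\lambda_G(p)\ge1$, and the word "pair" refers to these only.

A *piece* is a graph $H\subseteq G$, on a node set $Q$, in which every pair $p\subseteq Q$ has $\lambda_H(p)\le1-\theta$ and is joined by an edge of capacity at least $\theta$. Its *height* is the largest of these $\lambda_H(p)$. The *defect* of $X\subseteq Q$ is $\sum_{v\in X}(d_G(v)-d_H(v))$, and the defect of $H$ is that of $Q$. Note that a cut of $H$ of capacity at most 1 separates at most $z$ of the pairs in $Q$.

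A *tube of length $m$* in $H$ is a chain $Y_0\subset\dots\subset Y_m$ of subsets of $Q$, with *body* $W=Y_m\setminus Y_0$, such that:

(i) there are distinct pairs $p_0,\dots,p_m$ in $Q$ for which $\delta_H(Y_i)$ is a minimum cut of $H$ separating $p_i$;

(ii) every pair in $W$ is separated by some $Y_i$;

(iii) $W$ has defect at most $\theta$.

**Observation 5.1** *For $i<j$, the set $\Omega=Y_j\setminus Y_i$ contains at least $j-i-2z$ pairs. The induced graph $H[\Omega]$ is a piece of defect at most 2, and its height is at most that of $H$. In particular $d_G(\Omega)\le2$.*

*Proof:* Each of $p_i,\dots,p_j$ lies in $\Omega$ unless $Y_i$ or $Y_j$ separates it. The defect of $H[\Omega]$ is at most $\theta+d_H(Y_i)+d_H(Y_j)$. □

Tubes are found by counting in a tree of cuts. Laminar families of minimum cuts serve a related purpose in the work of Chuzhoy, Makarychev, Vijayaraghavan and Zhou [3].

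**Lemma 5.2** *A piece with $N\ge1$ pairs and defect $D$ has at least $N/(z(m+1))-3zD$ tubes of length $m$ with disjoint bodies.*

*Proof:* In a Gomory-Hu tree of $H$, let each pair pick a cheapest edge on its path. Contract the edges not picked. At least $N/z$ edges remain. A leaf $X$ of the new tree has $d_H(X)\le1-\theta$. It separates a pair, so $d_G(X)\ge1$ and its defect is at least $\theta$. Hence there are at most $zD$ leaves, and the tree is made of at most $2zD$ paths whose inner vertices have degree two.

From these paths take at least $N/(z(m+1))-2zD$ edge-disjoint subpaths with $m+1$ edges each. Their cuts form chains that satisfy (i) and (ii) and have disjoint bodies. At most $zD$ of them violate (iii). □

### Seams

Divide a tube of length $Bm$ into $B$ *cells* $Y_{jm}\setminus Y_{(j-1)m}$, for $1\le j\le B$. A cell $C$ is *linked* if it contains a pair $p$, separated by some $Y_i$, with
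$$\lambda_{H[C]}(p)\ge d_H(Y_i)-\eta .$$
Fix such $p$ and $Y_i$, and call $Y_i$ the *seam* of $C$. The tube is *linked* if all its cells are. The notion is modelled on linked tree-decompositions [14].

Now let $S\subseteq V(G)$. A node has *side* 1 if it is in $S$, and side 0 otherwise. The side of a seam is that of the first node of its pair $p$. For any node set $X$, let $e(X)$ be the capacity in $G$ of the edges of $\delta_G(S)$ with both ends in $X$.

Consider two linked cells $C,C'$, with seams $Y\subset Y'$ of sides $\sigma,\sigma'$. Put
$$\Omega=Y'\setminus Y,\qquad\kappa=2\eta+e(C)+e(C').$$
For $X\subseteq\Omega$, obtain $\widehat X$ from $X$ by adding $Y$ if $\sigma=1$, and adding $Q\setminus Y'$ if $\sigma'=1$. When $\kappa$ is small, we can alter $S$ on $\Omega$ as though $S$ were constant beyond each seam.

**Lemma 5.3** *For every $X\subseteq\Omega$ we have*
$$d_H(\widehat{S\cap\Omega})\le e(\Omega)+\kappa, \tag{2}$$
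$$d_G((S\setminus\Omega)\cup X)\le d_G(S)-e(\Omega)+d_H(\widehat X)+\kappa+\theta. \tag{3}$$

*Proof:* Call an edge of $\delta_H(Y)$ *faulty* if one of its ends has a side other than $\sigma$. Decompose into paths a maximum flow in $H[C]$ between the two nodes of the pair of $C$. The paths that meet $\delta_G(S)$ carry at most $e(C)$. The others stay on side $\sigma$, cross $\delta_H(Y)$, and carry at least $d_H(Y)-\eta-e(C)$. So the faulty edges have capacity at most $\eta+e(C)$ in $H$. Define faulty edges of $\delta_H(Y')$ likewise. Together the faulty edges have capacity at most $\kappa$.

A nonfaulty edge of $H$ cut by $\widehat{S\cap\Omega}$ lies inside $\Omega$ and is cut by $S$. This gives (2).

On the left of (3), the edges that miss $\Omega$ contribute at most $d_G(S)-e(\Omega)$. On the edges that meet $\Omega$, the capacity absent from $H$ is at most $\theta$, by (iii). A nonfaulty edge of $H$ that meets $\Omega$ is cut by $(S\setminus\Omega)\cup X$ exactly when it is cut by $\widehat X$. □

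**Lemma 5.4** *Each pair $p\subseteq W$ has a number $x_p\in[-1,1]$, independent of $S$ and of the two cells, such that whenever $p\subseteq\Omega$,*
$$e(\Omega)\ge b_p(S)+(\sigma-\sigma')x_p-\kappa-2\theta. \tag{4}$$

*Proof:* Take a feasible flow in $G$ with net outflows $b_p$, and truncate it on every edge to the capacity in $H$. Let $a\in\mathbb R^Q$ be the vector of net outflows of the result. Then $a(Q)=0$, and $|a(Z)|\le d_H(Z)$ for all $Z\subseteq Q$. By (iii), $\sum_{v\in W}|a(v)-b_p(v)|\le\theta$.

Put $x_p=a(Y_0)$. Then $a(Q\setminus Y_m)\ge-x_p-\theta$, where $Y_m$ is the last set of the tube. For $Z=\widehat{S\cap\Omega}$ we obtain
$$d_H(Z)\ge a(Z)=\sigma\,a(Y_0)+\sigma'a(Q\setminus Y_m)+a(Z\cap W)\ge(\sigma-\sigma')x_p+b_p(S)-2\theta .$$
Now apply (2). □

## 6 Bundles of pairs

We keep the setting of Section 5 until the proof of Lemma 4.3. Define the *slack* $s(L,S)=d_G(S)-b_L(S)$. Let $\Gamma$ be a set of pairs contained in a node set $Q$.

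- $\Gamma$ is *collapsible in $Q$* if, for every $S$ and every $L\subseteq\Gamma$ with $|L|\ge2$, there are $L'\subsetneq L$ and $S'$ with $S'\setminus Q=S\setminus Q$ such that $s(L',S')\le s(L,S)+12\eta$.
- $\Gamma$ is a *bundle in $Q$ with leader $p^*\in\Gamma$* if, for every $S$ and every $L\subseteq\Gamma$, there are $L'\subseteq\{p^*\}$ with $|L'|\le|L|$ and $S'$ with $S'\setminus Q=S\setminus Q$ such that $s(L',S')\le s(L,S)+12\eta|L|$.

A subset of a collapsible set is collapsible. Replacing $S$ by $S'$ does not change $b_p(S)$ for any pair $p$ disjoint from $Q$.

From here on, tubes are divided into $B=z^t$ cells. The *end cells* of a tube are its first $z$ and its last $z$ cells.

**Lemma 6.1** *Let $h,j\ge0$ be integers. Let $H$ be a piece on $Q$ with defect at most 2, height at most $j\eta$, and at least $(z^4B)^h$ pairs. Then some set $\Gamma$ of at least $(B/z^3)^{h-j}$ pairs is collapsible in $Q$. If $h>j$, we can take $\Gamma$ inside the body, and outside the end cells, of a linked tube of some piece contained in $H$.*

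*Proof:* We use induction on $h$. If $h\le j$, a single pair will do. Let $h>j$ and put $N=(z^4B)^{h-1}$. Since $B(N+2z)+1\le3zBN$ and $z^2/3>6z$, Lemma 5.2 gives a tube of length $B(N+2z)$. By Observation 5.1, each of its $B$ cells induces a piece with defect at most 2 and at least $N$ pairs.

*Case 1:* some cell $C$ is not linked. By (i) and (ii), $H[C]$ has height less than $(j-1)\eta$. Apply induction to $H[C]$ with $h-1$ and $j-1$.

*Case 2:* the tube is linked. Select the cells whose number is a multiple of $z+1$ and at most $B-z$. There are at least $B/(2z)$ of them. In each, take a collapsible set by induction with $h-1$ and $j$. Divide $[-1,1]$ into $2z$ intervals of length $\theta$. Among the pairs obtained, keep those whose $x_p$ falls in the most popular interval. They form a set $\Gamma$ with
$$|\Gamma|\ge\frac B{4z^2}\,(B/z^3)^{h-1-j}\ge(B/z^3)^{h-j}.$$

To see that $\Gamma$ is collapsible, take $S$ and $L\subseteq\Gamma$ with $\ell=|L|\ge2$. If two pairs of $L$ lie in one cell, use collapsibility in that cell. If $e(W)\ge\ell+2$, take $L'=\emptyset$ and $S'=S\setminus W$, for then $d_G(S')\le d_G(S)-e(W)+2\le s(L,S)$.

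So assume that the pairs of $L$ lie in distinct cells and that $e(W)\le2\ell$. The remaining cells form $\ell+1$ runs, each of at least $z$ cells. In each run choose a cell $C$ with least $e(C)$. The chosen values sum to at most $2\ell\theta$. Hence some three consecutive ones sum to at most $6\ell\theta/(\ell-1)\le12\theta\le\eta$. Any two of these three cells have $\kappa\le3\eta$.

Let $\sigma_0,\sigma_1,\sigma_2$ be the sides of their seams, in order. Exactly one pair $p$ of $L$ lies between the first two seams, and exactly one pair $p'$ between the last two. The other pairs of $L$ miss these two regions. Two of the three sides are equal. Let $\Omega$ be the region between two such seams, and let $L_0$ be the set of pairs of $L$ in $\Omega$. We claim that
$$e(\Omega)\ge b_{L_0}(S)-6\eta-5\theta .$$
For consecutive seams this follows from (4). Otherwise $\sigma_0=\sigma_2$, and we add (4) over the two regions, noting that $(\sigma_0-\sigma_1)(x_p-x_{p'})\ge-\theta$.

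Take $X=\Omega$ if the common side is 1, and $X=\emptyset$ otherwise. Then $d_H(\widehat X)=0$. By (3), the set $S'=(S\setminus\Omega)\cup X$ satisfies
$$s(L\setminus L_0,S')\le s(L,S)+9\eta+6\theta\le s(L,S)+12\eta.\qquad\square$$

Put $A=(z^4B)^{tq}=z^{(t+4)tq}$.

**Lemma 6.2** *If a piece on $Q$ has defect at most 2 and at least $A$ pairs, then there is a bundle in $Q$ with at least $z^{2-9tq}A$ pairs.*

*Proof:* Apply Lemma 6.1 with $h=tq$ and $j=q$. We get a collapsible set of at least $z^{(t-3)(t-1)q}$ pairs, lying outside the end cells of a linked tube of a piece $H$. For $1\le i\le q$, let $\Omega_i$ be the region between the seams of the $i$-th cell and the $i$-th last cell. Since $q\le z$, it contains all these pairs. For $\sigma,\sigma'\in\{0,1\}$ define
$$\omega_{i,\sigma,\sigma'}(p)=\min_{X\subseteq\Omega_i}\big(d_H(\widehat X)-b_p(X)\big),$$
where $\widehat X$ is formed with these two seams and the sides $\sigma,\sigma'$. These $4q$ numbers do not depend on $S$. They are at least $-1$. They are at most 1, as we see by taking $X=\Omega_i$ if $\sigma=1$ and $X=\emptyset$ if $\sigma=0$.

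By the pigeonhole principle we can keep a subset $\Gamma$, containing a fraction at least $(2q)^{-4q}\ge z^{-4q}$ of the pairs, on which each of the $4q$ numbers varies by at most $\eta$. Then $|\Gamma|\ge z^{-(8t+1)q}A\ge z^{2-9tq}A$. Let $p^*$ be any pair of $\Gamma$.

Given $S$ and a nonempty $L\subseteq\Gamma$, at most $|L|-1$ uses of collapsibility leave at most one pair. So it suffices to treat $L=\{p\}$. If $e(W)\ge3$, take $L'=\emptyset$ and $S'=S\setminus W$ as before. Otherwise, for some $i\le q$, the two cells that bound $\Omega_i$ have $\kappa\le2\eta+3/q=5\eta$. Let $\sigma,\sigma'$ be the sides of their seams, and write $\omega=\omega_{i,\sigma,\sigma'}$. By (2), $\omega(p)\le e(\Omega_i)+\kappa-b_p(S)$. Let $X$ attain $\omega(p^*)$ and put $S'=(S\setminus\Omega_i)\cup X$. By (3),
$$s(\{p^*\},S')\le d_G(S)-e(\Omega_i)+\omega(p^*)+\kappa+\theta\le s(\{p\},S)+2\kappa+\eta+\theta\le s(\{p\},S)+12\eta.\qquad\square$$

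*Proof of Lemma 4.3:* Put $\varphi=1/(z^6A)$. We prove the following for all $K$ and $M$ as in the lemma, by induction on $i$:

$(**)$ if $N=|M|\le A^i$, then some $P\subseteq M$ with $|P|\ge\varphi^2z^{-9tqi}N$ is $12i\eta$-compatible in $K+2\theta M$.

The case $i=t$ gives the lemma, because $A^t\ge n$ and $\varphi^{-2}z^{9t^2q}\le z^{14t^2q}\le n^{28/t}$.

For $N\le1$ take $P=M$. This settles $i=0$. Let $i\ge1$ and $N\ge2$. By Lemma 2.2 we may assume that $M$ partitions the nodes of $K$, and that $K$ has degrees at most 1. Apply Lemma 2.3 to $G=K+2\theta M$, with $\mathcal C=M$ and $\alpha=1-\theta$. In outcome *i)* the pairs obtained satisfy $(1-\theta)b_L(S)\le d_G(S)$. They are thus $\theta$-compatible, and we are done.

In outcome *ii)* the capacity removed is some $\rho\le24\varphi Nz$. At most $\rho z\le N/2$ pairs are now joined by an edge of capacity less than $\theta$. Delete their nodes. What remains is a piece with at least $N/2$ pairs, and its defect is at most
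$$2\rho+4\rho z\le\varphi Nz^3=N/(z^3A).$$
By Lemma 5.2 it has at least $N/(4zA)-3N/(z^2A)\ge N/(z^2A)$ tubes of length $A+2z$ with disjoint bodies. By Observation 5.1, each body induces a piece with defect at most 2 and at least $A$ pairs. Take a bundle in each body by Lemma 6.2.

The set $M_1$ of leaders satisfies $N/(z^2A)\le|M_1|\le N/A\le A^{i-1}$. Induction gives a set $P_1\subseteq M_1$ that is $12(i-1)\eta$-compatible in $K+2\theta M_1$, and hence in $G$. Let $P$ be the union of the bundles whose leaders are in $P_1$. Then
$$|P|\ge z^{2-9tq}A\,|P_1|\ge\varphi^2z^{-9tqi}N .$$
Given $L\subseteq P$ and $S$, use the defining property of these bundles one after another. As the bodies are disjoint, we arrive at a set $S'$ and a set $L'\subseteq P_1$ with $|L'|\le|L|$, such that
$$s(L,S)\ge s(L',S')-12\eta|L|\ge-12i\eta|L| .$$
This proves $(**)$. □

**Remark 6.3** *For a fixed error $\varepsilon$ and large $n$, the number of flows needed in the worst case lies between $2^{1/(4\varepsilon)-O(1)}$ and $n^{o(1)}$. We do not know whether it is bounded by a function of $\varepsilon$ alone.*
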